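# Bivariate Drift Conditions and Square-Root Convergence Rates for Markov Chains

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider general state space Markov chains with a one-step minorization, of size $\epsilon$, on a set $R$, and a drift condition, with factor $\alpha^{-1}$, for two independent copies outside $R\times R$. Let $A$ bound the expected drift function one step after a visit to $R\times R$. For fixed $\epsilon$ and $\alpha$, the main theorem of Rosenthal (1995) and its later refinements give an exponential convergence rate of order $1/\log A$. We prove that the best rate implied by the same conditions, from almost every starting point, is asymptotic to
$$\log\frac1{1-\epsilon}\;\sqrt{\frac{\log\alpha}{\log A}}\qquad\text{as }A\to\infty .$$
Our bounds are explicit for chains started from the minorizing measure, or from any distribution satisfying a moment condition. For such starts, the distance after $k$ steps is $O(e^{-c\sqrt k})$ even when $A=\infty$, and the power $1/2$ cannot be raised uniformly over these chains. For $\epsilon\le1/2$, $\alpha\le e$ and $A\ge e^6$, we determine the worst-case rate up to a squared logarithmic factor that does not depend on $A$.

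**Keywords.** Minorization condition; Bivariate drift condition; Regeneration time; Renewal theory; Difference set; Markov chain Monte Carlo.

## 1. Introduction.

Drift and minorization conditions are a standard source of rigorous run-length bounds for Markov chain Monte Carlo. In the approach of Rosenthal (1995, Theorem 5), two copies of a chain move independently until both lie in a set $R$, where they are given a chance $\epsilon$ to merge. A drift condition with constants $\alpha$ and $A$ ensures that such joint visits occupy roughly a fraction
$$\theta=\frac{\log\alpha}{\log(\alpha A)}$$
of the time, or more. For large $A$, the distance to stationarity is then bounded by about $(1-\epsilon)^{\theta k}$ after $k$ steps.

This bound was sharpened by Roberts and Tweedie (1999), Rosenthal (2002), and Douc, Moulines and Rosenthal (2004); see also Roberts and Rosenthal (2004, Theorem 12). These refinements all have the same exponent to first order as $A\to\infty$, and they are the best results we know under these hypotheses.

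Other work starts from a drift condition for a single chain. It includes the renewal methods of Meyn and Tweedie (1994), Baxendale (2005) and Bednorz (2013), the contraction argument of Hairer and Mattingly (2011), and the results of Jerison (2019) for reversible chains. Qin and Hobert (2021) proposed studying the worst rate compatible with given constants. Their Theorem 5 shows that under a single-chain drift condition, the rate can be as slow as the reciprocal of the logarithm of the constant corresponding to $A$.

In this paper we show that the two-chain condition implies more. For one-step minorizations and large $A$, the exponent $\theta$ can be replaced by $(1-o(1))\sqrt\theta$, from almost every starting point (Theorem 8). This is optimal, including the constant (Theorem 9).

The underlying idea is as follows. If one chain spends a fraction $p$ of its time in $R$, then it and a randomly delayed independent copy are there together a fraction $p^2$ of the time. The drift condition holds for every delay, so $p$ should be at least about $\sqrt\theta$. Every visit of a single chain to $R$ is a chance to regenerate, but the coupling uses only the joint visits. The same square-root count, with difference sets as the extreme case, is known for deterministic wake-up schedules in wireless networks (Zheng, Hou and Sha, 2003). Here it has to be proved for exponentially unlikely random paths, and near-periodicity of the regeneration times has to be excluded independently of $A$.

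In section 2 we state the conditions and recall the coupling bound. In section 3 we show that long tours between regenerations rarely contain few visits to $R$. In section 4 we control the regeneration times and state the main result. In section 5 we give examples establishing its sharpness. All proofs are in the Appendix.

**Remark.** Rosenthal's theorem also allows $k_0$-step minorizations, and Douc et al. allow other couplings. We treat only $k_0=1$, and we make essential use of independence. Our numerical constants are crude, and do not improve the bounds for the two Gibbs samplers in Rosenthal (1995), where $A<6$.

## 2. Minorization and drift conditions.

Let $P$ be a transition kernel on a space $\mathcal X$ with a countably generated $\sigma$-field. We write $\|\nu-\nu'\|$ for $\sup_C|\nu(C)-\nu'(C)|$. We assume throughout that there are a measurable set $R$, a probability measure $Q$, and $0<\epsilon<1$ with
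$$P(x,\cdot)\ge\epsilon Q(\cdot),\qquad x\in R. \tag{1}$$
We also assume that there are $\alpha>1$ and a measurable $h:\mathcal X\times\mathcal X\to[1,\infty)$ with
$$\iint h(x',y')\,P(x,dx')P(y,dy')\le\alpha^{-1}h(x,y),\qquad (x,y)\notin R\times R. \tag{2}$$
For $x\in R$, put $\bar P(x,\cdot)=(P(x,\cdot)-\epsilon Q)/(1-\epsilon)$. Let $A\in[1,\infty]$ satisfy
$$\epsilon\int h(z,z)\,Q(dz)+(1-\epsilon)\iint h(x',y')\,\bar P(x,dx')\bar P(y,dy')\le A,\qquad (x,y)\in R\times R. \tag{3}$$

The left side of (3) is the expectation of $h$ after one step of Rosenthal's coupling. Thus for $A<\infty$, conditions (1)–(3) are the hypotheses of his Theorem 5 with $k_0=1$. For $A=\infty$, (3) imposes nothing. Set
$$a=-\log(1-\epsilon),\quad \kappa=\log\alpha,\quad B=\alpha A,\quad \theta=\kappa/\log B,\quad m=\min(\epsilon,\kappa),$$
with $\theta=0$ if $A=\infty$. Rosenthal's result reads as follows.

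**Proposition 1** (Rosenthal, 1995, Theorem 5)**.** *If $A<\infty$ and $\pi$ is stationary, then for every initial distribution $\nu$ and all integers $1\le j\le k$,*
$$\|\nu P^k-\pi\|\le(1-\epsilon)^j+\alpha^{-k}B^{j-1}E_{\nu\times\pi}h .$$

The refinements mentioned above give decay like $e^{-\gamma k}$ with $\gamma=a\kappa/[a+\log(\alpha(A-\epsilon))]$, when $\alpha(A-\epsilon)\ge1$ (Douc et al., 2004, Proposition 3). As $A\to\infty$, this $\gamma$ is asymptotic to $a\theta$.

We use the *split chain* of Athreya and Ney (1978) and Nummelin (1984). Whenever $X^{(t)}\in R$, toss a coin showing heads with probability $\epsilon$. On heads, draw $X^{(t+1)}$ from $Q$ and call $t+1$ a *regeneration time*. On tails, draw it from $\bar P(X^{(t)},\cdot)$. Outside $R$, use $P$. Let $T\ge1$ be the first regeneration time. When $X^{(0)}\sim Q$, the regeneration times cut the path into i.i.d. *tours*.

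For two independent split chains, call $t$ a *collision* if both are in $R$ at time $t$. Call the collision *clean* if both coins then show tails. The next lemma adapts the supermartingale of Douc et al. (2004, proof of Theorem 2).

**Lemma 2.** *Let $J_t$ count the collisions before time $t$. Put $Z_t=B^{-J_t}$ if they are all clean, and $Z_t=0$ otherwise, where $\infty^{-J}$ means $\mathbf 1\{J=0\}$. Then for chains started at $x$ and $y$,*
$$E(\alpha^tZ_t)\le h(x,y).$$

In particular a collision occurs almost surely from every pair of starting points. Hence a single chain visits $R$ infinitely often, and $T<\infty$ almost surely from every start. The number $V$ of visits to $R$ before time $T$ is therefore geometric, with $\Pr(V=j)=\epsilon(1-\epsilon)^{j-1}$.

## 3. Bounding the number of visits to $R$.

An *$n$-block* is the sequence of states and coin results at times $0,\dots,n-1$ of the split chain started from $Q$. Its *visit set* is
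$$S=\{t\in\{1,\dots,n\}:X^{(t-1)}\in R\}.$$
The visit set of a tour is defined in the same way, with $n=T$.

Let $\mathcal E$ be a set of $n$-blocks with positive probability, each having heads at time $n-1$. Take two independent blocks conditioned to lie in $\mathcal E$, with visit sets $S$ and $S'$. For $0\le s<n$, define
$$c_s(\mathcal E)=E\,\#\{(t,t')\in S\times S':\ t-t'\equiv s \pmod n\}.$$
If $|S|\le\ell$ on $\mathcal E$, then $\sum_sc_s(\mathcal E)\le\ell^2$. Letting two chains repeat blocks from $\mathcal E$ indefinitely, with delay $s$, gives bounds in which $h$ does not appear.

**Lemma 3.** *Let $\mathcal E$ be as above, and let $0\le s<n$.*

(i) *If $c_s(\mathcal E)\le1/16$, then $\Pr_Q(\mathcal E)\le2\alpha^{-n/2}$.*

(ii) *Suppose $A<\infty$, $T=n$ on $\mathcal E$, and no visit set of a block in $\mathcal E$ has an element congruent to $\pm s$ modulo $n$. Then $\Pr_Q(\mathcal E)^2\le\alpha^{-n}B^{c_s(\mathcal E)}$.*

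Averaging over the delay gives the following.

**Lemma 4.** *For every $n\ge1$,*
$$\text{(i)}\qquad \Pr\nolimits_Q(T=n,\ V\le\sqrt n/4)\le2\alpha^{-n/2}.$$
*If $A<\infty$ and $0\le\ell\le n/8$, then*
$$\text{(ii)}\qquad \Pr\nolimits_Q(T=n,\ V\le\ell)\le2\alpha^{-n/2}B^{\ell^2/(2n-8\ell)}.$$

For a general initial distribution $\nu$, the first tour cannot be repeated. We use instead the quantity
$$H(\nu)=\sup_{s\ge0}E_{\nu\times\nu P^s}\,h .$$

**Lemma 5.** *Let $V_n$ count the visits to $R$ at times $0,\dots,n-1$. For every $n\ge1$,*
$$\text{(i)}\qquad \Pr\nolimits_\nu(T>n,\ V_n\le\sqrt n/4)\le\sqrt{2H(\nu)}\;\alpha^{-n/4}.$$
*If $A<\infty$ and $\ell\ge0$, then*
$$\text{(ii)}\qquad \Pr\nolimits_\nu(T>n,\ V_n\le\ell)\le\sqrt{H(\nu)}\;\alpha^{-n/4}B^{\ell^2/(4n)}.$$

The power of $B$ is now proportional to $\ell^2/n$, whereas in Proposition 1 it is linear in the number of visits. This is the source of the square root.

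## 4. Regeneration times and the main result.

Fix $0<\eta\le1/2$. Put $L=\log(e/(\eta m))$ and, for $k\ge1$,
$$\bar\gamma=10^{-9}\,\frac{\eta^2\epsilon m}{L^2},\qquad
\gamma_k=\min\left\{\bar\gamma,\ (1-\eta)^2a\,\max\Big(\sqrt\theta,\ \frac1{6\sqrt k}\Big)\right\}.$$
We also need three scales which, like $\bar\gamma$, do not depend on $A$:
$$v=\frac{100L}{\eta\epsilon},\qquad n_0=\frac{100L}{\eta m},\qquad n_1=16\,v\,n_0 .$$
Note that $n_0\ge v$ and $\bar\gamma n_1=1.6\times10^{-4}$.

**Lemma 6.** *Let $k\ge1$, $0<\gamma\le\gamma_k$, and $T'=\min(T,k+1)$. Then*
$$E_Q\big(Te^{\gamma T'};\ T>n_1\big)\le1/100 .$$
*Consequently $\mu=E_QT$ is finite, and $E_Q(Te^{\gamma T'})\le2\mu$.*

Moments of $T$ do not exclude near-periodicity. The next lemma derives a quantitative form of aperiodicity from (1) and (2) alone.

**Lemma 7.** *Let $\phi(\omega)=E_Qe^{i\omega T}$. For $|\omega|\le\pi$,*
$$|1-\phi(\omega)|\ \ge\ \mu\,\min\left\{\frac{|\omega|}3,\ \frac1{330\,n_1}\right\}.$$

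As in Baxendale (2005) and Bednorz (2013), we then locate a disc on which the renewal generating function has only one singularity. This yields our main result.

**Theorem 8.** *Suppose (1)–(3) hold, with $A=\infty$ allowed. Then $P$ has a unique stationary distribution $\pi$. For every $0<\eta\le1/2$, every $k\ge1$, and every initial distribution $\nu$,*
$$\text{(a)}\qquad \|QP^k-\pi\|\le\frac5{\gamma_k}\,e^{-k\gamma_k},$$
$$\text{(b)}\qquad \int\|P^k(x,\cdot)-\pi\|\,\pi(dx)\le\frac{10}{\gamma_k}\,e^{-k\gamma_k},$$
$$\text{(c)}\qquad \|\nu P^k-\pi\|\le\frac5{\gamma_k}\Big(\frac2\eta+\sqrt{H(\nu)}\Big)e^{-k\gamma_k}.$$
(d) *If $A<\infty$, then $\|P^k(x,\cdot)-\pi\|=O(e^{-k\gamma_\infty})$ for $\pi$-almost every $x$, where*
$$\gamma_\infty=\min\{\bar\gamma,\ (1-\eta)^2a\sqrt\theta\}.$$

**Remarks.**

1. Fix $\epsilon$, $\alpha$ and $\eta$. For all large $A$ we have $\gamma_\infty=(1-\eta)^2a\sqrt\theta$. This exceeds the coupling rate by a factor of order $\sqrt{\log A}$.

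2. If $A=\infty$, Proposition 1 gives no information. Theorem 8 with $\eta=1/2$ still gives $O(\sqrt k\,e^{-a\sqrt k/24})$ in (a) and (b), and in (c) when $H(\nu)<\infty$.

3. Always $H(\nu)\le\sup h$. If $h(x,y)\le f(x)f(y)$ with $f\ge0$, and $Pf\le\lambda f+b$ with $0\le\lambda<1$, then $H(\nu)\le E_\nu f\cdot\max\{E_\nu f,\ b/(1-\lambda)\}$. Proposition 11 below shows that $H(\nu)$ cannot be replaced by the quantity $E_{\nu\times\pi}h$ of Proposition 1.

## 5. Examples.

Define the rate of a chain by
$$\gamma(P)=\liminf_{k\to\infty}\ -\frac1k\log\int\|P^k(x,\cdot)-\pi\|\,\pi(dx).$$
Let $\gamma^*(\epsilon,\alpha,A)$ be the infimum of $\gamma(P)$ over all chains satisfying (1)–(3), for some $R$, $Q$ and $h$ with $E_{\pi\times\pi}h<\infty$. The last condition is included only so that Proposition 1 also bounds $\gamma(P)$.

**Example #1. Difference sets.**

For every prime $q$, with $N=q^2+q+1$, there is a set of $q+1$ residues modulo $N$ whose differences cover all residues (Singer, 1938). Two copies of a chain moving round a cycle of length $N$ must then be in this set together within $N$ steps. Yet each copy visits it only about $\sqrt N$ times per circuit. Irreducible finite chains built in this way show that Theorem 8 has the right constant.

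**Theorem 9.** *For fixed $0<\epsilon<1$ and $\alpha>1$, as $A\to\infty$,*
$$\gamma^*(\epsilon,\alpha,A)\ \sim\ \log\frac1{1-\epsilon}\;\sqrt{\frac{\log\alpha}{\log A}}\;.$$

**Example #2. Chains with period nearly two.**

For moderate $A$, the slowest chains may instead alternate between two classes of states. One class lies inside $R$, and the other meets $R$ only rarely. Such chains show that a term like $\bar\gamma$ is unavoidable.

**Theorem 10.** *If $\epsilon\le1/2$, $\alpha\le e$ and $e^6\le A<\infty$, then*
$$10^{-10}\,\epsilon\left(\theta+\min\Big\{\sqrt\theta,\ \frac m{\log^2(2e/m)}\Big\}\right)\ \le\ \gamma^*(\epsilon,\alpha,A)\ \le\ 16\,\epsilon\left(\theta+\min\{\sqrt\theta,\ m\}\right).$$

Apart from the logarithm, there are thus three regimes. The worst rate has order $\epsilon\theta$ when $\theta\ge m$, order $\epsilon m$ when $m^2\le\theta\le m$, and order $\epsilon\sqrt\theta$ when $\theta\le m^2$. The coupling bound has the correct order in the first regime.

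**Example #3. Finite time horizons.**

Two further features of Theorem 8 are necessary: the power $\sqrt k$ when $A$ is unrestricted, and the change in the moment of the initial distribution.

**Proposition 11.** *Let $0<\epsilon<1$, $\alpha>1$ and $k\ge1$.*

(i) *With $q=\lceil\sqrt{k+2}\,\rceil$, some finite irreducible chain satisfying (1) and (2) has $\|QP^k-\pi\|\ge(1-\epsilon)^{2q}/q^2$.*

(ii) *For every integer $N\ge1$, there are a finite chain satisfying (1)–(3) with $\theta=1/N$, and an initial distribution $\nu$, such that $E_{\nu\times\pi}h=1$ and $\|\nu P^k-\pi\|=(1-\epsilon)^{\lceil k/N\rceil}$.*

## 6. Conclusions.

Under a one-step minorization and a drift condition for two independent copies, the worst-case rate from almost every start has order $1/\sqrt{\log A}$ for large $A$. The coupling argument gives only $1/\log A$. We have not treated multi-step minorizations, and we do not know what logarithmic factor belongs in Theorem 10.

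## Appendix: Proofs.

**Proof of Lemma 2.** Let $M_t=\alpha^tZ_t\,h(X^{(t)},Y^{(t)})$, and condition on the states up to time $t$ and the coins before time $t$. If $t$ is not a collision, (2) shows that the conditional mean of $M_{t+1}$ is at most $M_t$. If $t$ is a collision and $A<\infty$, then by (3) this conditional mean is
$$\alpha^{t+1}Z_tB^{-1}(1-\epsilon)^2\iint h\;d\bar P(X^{(t)},\cdot)\,d\bar P(Y^{(t)},\cdot)\ \le\ \alpha^tZ_t\ \le\ M_t .$$
If $t$ is a collision and $A=\infty$, then $M_{t+1}=0$. So $M_t$ is a supermartingale, and the lemma follows since $h\ge1$. ∎

**Proof of Lemma 3.** Start a split chain $X$ from $Q$ at time $0$, and an independent one $Y$ from $Q$ at time $s$. Cut each path into consecutive pieces of length $n$. Call those of $X$ $W_1,W_3,\dots$, and those of $Y$ $W_2,W_4,\dots$.

Blocks in $\mathcal E$ end in heads. Hence $W_1,\dots,W_{2r}$ all lie in $\mathcal E$ with probability $\Pr_Q(\mathcal E)^{2r}$, and given this they are i.i.d. with law $\Pr_Q(\cdot\mid\mathcal E)$. Write $\Pr^*$ and $E^*$ for an i.i.d. sequence with that law.

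Let $d_i$ be the number of collisions in the overlap of $W_i$ and $W_{i+1}$. If $t$ and $t'$ denote elements of the visit sets of the $X$-block and the $Y$-block, then $d_i$ counts the pairs with $t-t'=s$ when $i$ is odd, and those with $t-t'=s-n$ when $i$ is even. Therefore
$$E^*d_i+E^*d_{i+1}=c_s(\mathcal E).$$
The number of collisions at times $s,\dots,rn-1$ is $D_r=d_1+\dots+d_{2r-1}$.

Let $\Lambda_M=\{h(X^{(s)},Y^{(s)})\le M\}$. This event depends only on $W_1$ and $W_2$, and its probability tends to one as $M\to\infty$. Applying Lemma 2 from time $s$ gives
$$\Pr\nolimits_Q(\mathcal E)^{2r}\;E^*\big(B^{-D_r};\ \Lambda_M,\ \text{all these collisions are clean}\big)\ \le\ M\alpha^{s-rn}. \tag{4}$$

(i) Call $W_i$ *good* if $\Pr^*(d_i>0\mid W_i)\le1/4$. Since $E^*d_i\le1/16$, each $W_i$ is good with probability at least $3/4$. So, given $W_1,\dots,W_i$ with $W_i$ good, there is probability at least $1/2$ that $d_i=0$ and $W_{i+1}$ is good.

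In particular, the event that $W_1$ and $W_2$ are good and $d_1=0$ has probability at least $3/8$. Choose $M$ so that its intersection with $\Lambda_M$ has probability at least $1/4$. Then $\Pr^*(\Lambda_M,\ D_r=0)\ge4^{-r}$ for every $r$. Substituting in (4), taking $r$'th roots and letting $r\to\infty$ gives $\Pr_Q(\mathcal E)^2\le4\alpha^{-n}$.

(ii) Heads occur only at the ends of blocks. An unclean collision would need $t=n$ or $t'=n$, and hence $t'\equiv-s$ or $t\equiv s$. Both are excluded, so all collisions are clean.

Choose $M$ with $\Pr^*(\Lambda_M)\ge1/2$. We have $d_1+d_2\le2n$. The sum $d_3+\dots+d_{2r-1}$ is independent of $\Lambda_M$, and has mean at most $(r-1)c_s(\mathcal E)$. By Jensen's inequality, the expectation in (4) is at least $\frac12B^{-2n-(r-1)c_s(\mathcal E)}$. Take $r$'th roots and let $r\to\infty$. ∎

**Proof of Lemma 4.** Let $\mathcal E=\{T=n,\ V\le\ell\}$, which we may assume has positive probability. If $\ell=\sqrt n/4$, then $\sum_sc_s(\mathcal E)\le n/16$, so Lemma 3(i) applies for some $s$. This proves (i).

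For (ii), let $\mathcal E_s$ consist of the blocks in $\mathcal E$ whose visit set has no element congruent to $\pm s$. Put $q_s=\Pr_Q(\mathcal E_s\mid\mathcal E)$. Each block is excluded for at most $2\ell$ values of $s$, so
$$\sum_s(1-q_s^2)\le2\sum_s(1-q_s)\le4\ell .$$
When $q_s>0$, we have $q_s^2c_s(\mathcal E_s)\le c_s(\mathcal E)$, and Lemma 3(ii) gives
$$\log\big(\alpha^n\Pr\nolimits_Q(\mathcal E)^2\big)\le c_s(\mathcal E_s)\log B+\log(1/q_s^2).$$
Multiply by $q_s^2$ and sum over these $s$. Since $x\log(1/x)\le1-x$, the right side sums to at most $\ell^2\log B+4\ell$. Also $\sum_sq_s^2\ge n-4\ell\ge n/2$. Hence
$$\log\big(\alpha^n\Pr\nolimits_Q(\mathcal E)^2\big)\le\frac{\ell^2\log B}{n-4\ell}+1,$$
which implies (ii). ∎

**Proof of Lemma 5.** Let $X$ and $Y$ be independent split chains started from $\nu$. Let $\mathcal A$ be the event that both have $T>n$ and $V_n\le\ell$. Fix $0\le s<n$. Let $J'_s$ count the collisions of $(X^{(t)},Y^{(t+s)})$ for $0\le t<n-s$. Let $J''_s$ count those of $(Y^{(t)},X^{(t+n-s)})$ for $0\le t<s$. On $\mathcal A$ all of them are clean, so Lemma 2 gives
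$$E\big(\alpha^{n-s}B^{-J'_s};\mathcal A\big)\le H(\nu),\qquad E\big(\alpha^{s}B^{-J''_s};\mathcal A\big)\le H(\nu).$$
By the Cauchy–Schwarz inequality and averaging over $s$,
$$\alpha^{n/2}\,E\Big(\frac1n\sum_{s=0}^{n-1}B^{-(J'_s+J''_s)/2};\ \mathcal A\Big)\le H(\nu).$$
Each pair consisting of a visit of $X$ and a visit of $Y$, both before time $n$, is counted for exactly one $s$. So $\sum_s(J'_s+J''_s)\le\ell^2$ on $\mathcal A$.

By convexity, the average over $s$ is at least $B^{-\ell^2/(2n)}$ on $\mathcal A$. If $\ell=\sqrt n/4$, it is also at least $15/16$, whatever the value of $B$, since at most $n/16$ values of $s$ have $J'_s+J''_s>0$. Both claims follow, because $\Pr(\mathcal A)=\Pr_\nu(T>n,V_n\le\ell)^2$. ∎

**Proof of Lemma 6.** Put
$$p=\min\{(1-\eta)\sqrt\theta,\ \eta/4\},\qquad \ell_n=\max\{pn,\ \sqrt n/4\}.$$
We have $\bar\gamma\le(1-\eta)a\eta/4$, and $n/(6\sqrt k)\le\sqrt n/4$ for $n\le k+1$. So the definition of $\gamma_k$ gives
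$$\gamma n\le(1-\eta)a\,\ell_n,\qquad n\le k+1. \tag{5}$$
Also $p\le1/8$ and $p^2/(1-4p)\le(1-\eta)\theta$, while $B^\theta=\alpha$ when $A<\infty$. Lemma 4 therefore gives
$$\Pr\nolimits_Q(T=n,\ V\le\ell_n)\le2e^{-\eta mn/2}.$$

Call the tour *sparse* if $V\le\ell_T$. We use the elementary bounds $\sum_nne^{-yn}\le y^{-2}$ and $\sum_nn^2e^{-yn}\le3y^{-3}$ for $0<y\le1$, together with $1/(\eta m)\le e^L$ and $L\ge1$. Since $\gamma\le\eta m/4$,
$$E_Q\big(Te^{\gamma T'};\ T>n_0,\ \text{sparse}\big)\le\sum_{n>n_0}2ne^{-\eta mn/4}\le\frac{128\,e^{-12.5L}}{(\eta m)^2}\le\frac1{200}. \tag{6}$$

A tour that is not sparse has $T<16V^2$ and, by (5), $\gamma T'\le(1-\eta)aV$. Since $\Pr(V=j)\le e^{-a(j-1)}$, $v\ge2/\eta$ and $a\ge\epsilon$,
$$E_Q\big(Te^{\gamma T'};\ V>v,\ \text{not sparse}\big)\le\sum_{j>v}16j^2e^{-\eta\epsilon j/2}\le\frac{3072\,e^{-25L}}{(\eta\epsilon)^3}\le\frac1{200}. \tag{7}$$

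Every tour not counted in (6) or (7) has $T\le\max(n_0,16v^2)\le n_1$. This proves the first claim. The others follow from $e^{\gamma n_1}\le1.01$ and $\mu\ge1$. ∎

**Proof of Lemma 7.** We may take $0<\omega\le\pi$. All chains start from $Q$. Put $\delta=|1-\phi(\omega)|$, so that $E(1-\cos\omega T)\le\delta$. Let $\langle x\rangle$ denote the distance from $x$ to $2\pi\mathbf Z$. Call an integer $t$ *in phase* if $\langle\omega t\rangle\le1/4$.

*Claim.* Suppose $n\ge1/\omega$ is in phase, and $\ell\ell'\le n/128$. Let $\mathcal E$ be the set of $n$-blocks ending in heads whose visit set has at most $\ell$ elements, of which at most $\ell'$ are out of phase. Then $\Pr_Q(\mathcal E)\le2\alpha^{-n/2}$.

To prove the Claim, let $I=\{0\le s<n:\langle\omega s\rangle>3/4\}$. Since $\omega n\ge1$ and $n$ is in phase, $\omega n>6$. Hence
$$(n-|I|)\cos\tfrac34-|I|\ \le\ \sum_{s<n}\cos\omega s\ \le\ \frac{|\sin(\omega n/2)|}{\sin(\omega/2)}\ \le\ \frac\pi{8\omega}\ \le\ \frac n4 .$$
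As $\cos\frac34>0.7$, this gives $|I|\ge n/4$. If $t,t'\in\{1,\dots,n\}$ are in phase and $t-t'\equiv s$, then $s$ equals $t-t'$ or $t-t'+n$, so $s\notin I$. Thus $\sum_{s\in I}c_s(\mathcal E)\le2\ell\ell'$. Some $s\in I$ therefore has $c_s(\mathcal E)\le8\ell\ell'/n\le1/16$, and Lemma 3(i) proves the Claim.

Now let $S$ be the visit set of the first tour. Then $\Pr(T=t)=\epsilon\Pr(t\in S)$ for every $t$. Since $1-\cos\frac14\ge\frac1{33}$ and $1-\cos\frac18\ge\frac1{129}$, we obtain
$$\Pr(T\text{ out of phase})\le33\delta,\qquad EU\le\frac{33\delta}\epsilon,\qquad E\,\#\{t\in S:\langle\omega t\rangle>\tfrac18\}\le\frac{129\delta}\epsilon, \tag{8}$$
where $U$ is the number of out-of-phase elements of $S$. Put $n_*=\max(n_0,1/\omega)$. There are three cases.

*Case 1: $E(T;\,T>n_*)\ge\mu/4$.* We bound the contributions to this expectation. By (6) and (7), tours that are sparse or have $V>v$ contribute at most $1/100$. The remaining tours have $V\le v$ and $T\le n_1$, and each is of at least one of the following kinds.

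- Those with $T$ out of phase contribute at most $33n_1\delta$, by (8).
- Those with $U>T/(128v)$ contribute at most $128v\,EU\le33n_1\delta$, by (8) and $n_0\ge8/\epsilon$.
- Those with $T$ in phase and $U\le T/(128v)$ contribute at most $\sum_{n>n_0}2n\alpha^{-n/2}\le1/200$, by the Claim with $\ell=v$ and the sum in (6).

So $\mu/4\le0.015+66n_1\delta$. Since $\mu\ge1$, we get $\delta\ge\mu/(330n_1)$.

*Case 2: $E(T;\,T>n_*)<\mu/4$ and $n_*=1/\omega$.* We have $\sin x\ge0.84x$ on $[0,1]$, and $\sin x\ge-x$ for $x\ge0$. Hence
$$\delta\ge E\sin\omega T\ge\big(0.84\cdot\tfrac34-\tfrac14\big)\omega\mu\ge\omega\mu/3 .$$

*Case 3: $E(T;\,T>n_*)<\mu/4$ and $n_*=n_0$.* Here $\mu\le4n_0/3$, so $r=\lceil16n_0/\mu\rceil$ is at most $18n_0/\mu$. Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the regeneration times. The sum $\sum_{j=1}^r\min(\tau_j-\tau_{j-1},n_0)$ has mean at least $12n_0$, and variance at most $n_0$ times its mean. By Chebyshev's inequality,
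$$\Pr(\tau_r\le n_0)\le12/121<0.1 .$$

The sequence $1-\cos\omega\tau_j+(r-j)\delta$, for $0\le j\le r$, is a nonnegative supermartingale starting at $r\delta$. So the probability that $\langle\omega\tau_j\rangle>1/8$ for some $j\le r$ is at most $129r\delta$. By (8), the probability that one of the first $r$ tours has an element $t$ of its own visit set with $\langle\omega t\rangle>1/8$ is at most $129r\delta/\epsilon$.

Suppose $258r\delta/\epsilon\le1/2$. Then, with probability at least $0.4$, we have $\tau_r>n_0$ and the entire visit set of the initial block of length $\tau_r$ is in phase. That set includes $\tau_r$ itself. By the Claim with $\ell=n$ and $\ell'=0$, this event has probability at most $\sum_{n>n_0}2\alpha^{-n/2}\le1/200$, a contradiction. Therefore
$$\delta>\frac\epsilon{516\,r}\ge\frac{\epsilon\mu}{9288\,n_0}\ge\frac\mu{6n_1},$$
where the last step uses $n_1\ge1600n_0/\epsilon$. ∎

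**Proof of Theorem 8.** Put $Q_t=\Pr_Q(X^{(t)}\in\cdot\,,\ T>t)$ and $\pi=\mu^{-1}\sum_{t\ge0}Q_t$. Since $Q_tP=Q_{t+1}+\Pr_Q(T=t+1)\,Q$, the probability measure $\pi$ is stationary. We first show that
$$\|QP^k-\pi\|\le\frac5\gamma\,e^{-\gamma k}\qquad\text{whenever }0<\gamma\le\gamma_k. \tag{9}$$

The right side exceeds one when $k<1/\gamma$, so assume $k\ge1/\gamma$. Then $k\ge n_1$. With $T'=\min(T,k+1)$, define the polynomials
$$F(z)=E_Qz^{T'},\qquad G(z)=E_Q\sum_{t<T'}z^t .$$
Then $1-F(z)=(1-z)G(z)$. By Lemma 6, $\mu'=G(1)=E_QT'$ is at least $0.99\mu$.

If $|z|<1$, then $|F(z)|<1$, so $G(z)\ne0$. Now let $z=\rho e^{i\omega}$ with $1\le\rho\le e^\gamma$ and $|\omega|\le\pi$. By Lemma 6 and Markov's inequality,
$$|F(z)-\phi(\omega)|\le E_Q(e^{\gamma T'}-1)+2\Pr\nolimits_Q(T>k)\le4\gamma\mu .$$
If $|\omega|\ge15\gamma$, Lemma 7 gives $|1-\phi(\omega)|\ge5\gamma\mu$, and hence $|1-F(z)|\ge\gamma\mu$. If $|\omega|<15\gamma$, then $\cos\omega t\ge0.99$ for $t\le n_1$, and Lemma 6 gives
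$$\operatorname{Re}G(z)\ge0.99(\mu-0.01)-0.01\ge\mu/2 .$$
Thus $G$ has no zero in $|z|\le e^\gamma$, and $|1-F(z)|\ge\gamma\mu/2$ on $|z|=e^\gamma$. It follows that
$$\frac1{1-F(z)}-\frac1{\mu'(1-z)}$$
is analytic on this closed disc, and has modulus at most $4/(\gamma\mu)$ on its boundary.

Let $u_0=1$, and for $j\ge1$ let $u_j$ be the probability, from $Q$, that $j$ is a regeneration time. The laws of $T$ and $T'$ agree on $\{1,\dots,k\}$, so $u_0,\dots,u_k$ are the first Taylor coefficients of $1/(1-F)$. By Cauchy's estimate,
$$|u_j-1/\mu'|\le\frac{4e^{-\gamma j}}{\gamma\mu},\qquad 0\le j\le k .$$
Decomposing at the last regeneration gives $QP^k=\sum_{t\le k}u_{k-t}Q_t$. For the probability measure $\pi'=\sum_{t\le k}Q_t/\mu'$, Lemma 6 now yields
$$\|QP^k-\pi'\|\le\frac{2e^{-\gamma k}}{\gamma\mu}\,G(e^\gamma)\le\frac4\gamma e^{-\gamma k},\qquad
\|\pi'-\pi\|\le\frac{E_Q(T;\,T>k)}\mu\le2e^{-\gamma k}.$$
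This proves (9), and hence (a).

For any $\nu$, decomposing at the first regeneration gives
$$\|\nu P^k-\pi\|\le\Pr\nolimits_\nu(T>k)+\sum_{j=1}^k\Pr\nolimits_\nu(T=j)\,\|QP^{k-j}-\pi\| .$$
By (a), the right side tends to zero, so $\pi$ is the only stationary distribution. Since $\gamma_k$ is non-increasing in $k$, (9) holds with the same $\gamma$ at all earlier times, and it is trivial at time zero. Therefore
$$\|\nu P^k-\pi\|\le\frac5\gamma\,e^{-\gamma k}\,E_\nu e^{\gamma\min(T,k)},\qquad 0<\gamma\le\gamma_k. \tag{10}$$

The formula for $\pi$ gives $\Pr_\pi(T=j)=\Pr_Q(T\ge j)/\mu$. Hence
$$E_\pi e^{\gamma\min(T,k)}\le\mu^{-1}E_Q(Te^{\gamma T'})\le2 .$$
Integrating (10), with $\nu=\delta_x$, against $\pi$ proves (b). If $A<\infty$, we may use $\gamma=\gamma_\infty$ for every $k$. Monotone convergence then gives $E_\pi e^{\gamma_\infty T}\le2$. So $E_xe^{\gamma_\infty T}<\infty$ for $\pi$-almost every $x$, and (10) proves (d).

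For (c), note that $\Pr_\nu(T>n,\ V_n>\ell)\le(1-\epsilon)^\ell$. Apply Lemma 5 with $\ell=\ell_n$, and use (5) and $p^2\le(1-\eta)\theta$. For $n\le k$ this gives
$$\Pr\nolimits_\nu(T>n)\le e^{-(1+\eta)\gamma n}+\sqrt{2H(\nu)}\,e^{-\eta mn/4}.$$
Since $\gamma\le10^{-9}\eta m$, we conclude that
$$\begin{aligned}
E_\nu e^{\gamma\min(T,k)}&=1+(e^\gamma-1)\sum_{n<k}e^{\gamma n}\Pr\nolimits_\nu(T>n)\\
&\le1+\frac{e^\gamma-1}{1-e^{-\eta\gamma}}+\frac{(e^\gamma-1)\sqrt{2H(\nu)}}{1-e^{-\eta m/8}}\ \le\ \frac2\eta+\sqrt{H(\nu)} .
\end{aligned}$$
With (10), this proves (c). ∎

The remaining proofs use two observations about finite chains.

First, let $\sigma\ge0$ be the first collision time of two independent copies. If $\sigma\le K$ almost surely from every pair of states, then $h(x,y)=E_{x,y}\alpha^\sigma$ satisfies (2), and (3) holds for every $A\ge\alpha^K$.

Second, suppose the chain is irreducible and has an eigenvalue $\zeta\ne1$. A corresponding right eigenfunction has $\pi$-mean zero, and testing against it shows that $\gamma(P)\le-\log|\zeta|$.

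**Proof of Theorem 9.** Theorem 8(b) gives $\gamma^*\ge(1-\eta)^2a\sqrt\theta$ for each $\eta$, once $A$ is large. Also $\theta\sim\kappa/\log A$. It remains to prove the upper bound.

Let $q$ be prime, $N=q^2+q+1$, and $\Delta=\lceil N^{3/4}\rceil$. Let $D\subseteq\mathbf Z_N$ consist of Singer's set together with the multiples of $\Delta$ in $[0,N)$. Then $|D|\sim\sqrt N$.

Take the state space $\mathbf Z_N\cup\{g_1,\dots,g_\Delta\}$, with $R=D\cup\{g_1,\dots,g_\Delta\}$ and $Q=\delta_{g_1}$. From $R$, the chain jumps to $g_1$ with probability $\epsilon$. Otherwise, and always from outside $R$, it moves as follows:

- from $x\in\mathbf Z_N$ to $x+1$;
- from $g_i$ to $g_{i+1}$, for $i<\Delta$;
- from $g_\Delta$ to $0$ with probability $\xi$, and to $g_1$ with probability $1-\xi$.

Each copy is in $R$ at least once in any $\Delta$ consecutive times, and a copy at $g_1$ remains in $R$ for $\Delta$ consecutive times. So a visit of either copy to $g_1$ is followed by a collision within $\Delta$ steps. If neither visits $g_1$ by time $\Delta+N$, both move round the cycle during $[\Delta,\Delta+N]$. They then collide, because the differences of $D$ cover $\mathbf Z_N$. Hence $\sigma\le N+2\Delta$, for every $\xi$.

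For $\xi=0$ the transition matrix is block triangular, and the block on $\mathbf Z_N$ has the eigenvalue $(1-\epsilon)^{|D|/N}$. For $0<\xi<1$ the chain is irreducible. By continuity of eigenvalues as $\xi\downarrow0$,
$$\gamma^*\le a|D|/N\qquad\text{whenever }\alpha^{N+2\Delta}\le A .$$
Take the largest prime $q$ satisfying this constraint. Ratios of consecutive primes tend to one, so $N\sim(\log A)/\kappa$, and the result follows. ∎

**Proof of Theorem 10.** The assumptions give $\theta\le\kappa$ and $1/\theta\ge7$. Proposition 1 with $j=\lceil k\theta/2\rceil$, integrated over the starting point, gives $\gamma^*\ge\epsilon\theta/2$. Theorem 8(b) with $\eta=1/2$ gives
$$\gamma^*\ge2.5\times10^{-10}\,\epsilon\min\{\sqrt\theta,\ m/\log^2(2e/m)\}.$$
Averaging these proves the lower bound. The upper bound follows from three irreducible chains. Note that $\alpha^K\le A$ exactly when $K\le1/\theta-1$.

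*First chain.* Let $q\ge2$ be an integer and $N=q^2$. On $\{0,\dots,N-1\}$, let $R$ consist of $0,\dots,q-1$ and the multiples of $q$, and let $Q=\delta_0$. From $R$, jump to $0$ with probability $\epsilon$. In all other cases add one modulo $N$.

Each copy is in $R$ at least once in any $q$ consecutive times. Each also reaches $0$ within $N$ steps, and then stays in $R$ for $q$ consecutive times. So $\sigma\le q^2+q$.

The only transition from $N-1$ is to $0$, so $|\det P|=(1-\epsilon)^{2q-1}$. One of the $N-1$ eigenvalues other than $1$ therefore has modulus at least $(1-\epsilon)^{(2q-1)/(N-1)}$. This gives $\gamma(P)\le2a/q$. The largest $q$ with $q^2+q\le1/\theta-1$ satisfies $q\ge2$ and $4q^2\ge1/\theta$. Hence
$$\gamma^*\le4a\sqrt\theta\le6\epsilon\sqrt\theta .$$

*Second chain.* Let $N$ be even. On $\{1,\dots,N\}$, let $R$ consist of $1$ and the even states, and let $Q=\delta_1$. From $R$, jump to $1$ with probability $\epsilon$. In all other cases add one, with $N$ followed by $1$.

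Two copies of equal parity collide within one step. Two copies of opposite parity keep opposite parities until one of them is at $1$. This happens within $N$ steps, and is a collision. So $\sigma\le N$.

The return time $\tau$ to state $1$ equals $1$ with probability $\epsilon$. Otherwise it equals $2\Gamma$, where $\Gamma$ is a geometric variable with parameter $\epsilon$, truncated at $N/2$. We have
$$E\Gamma=\frac{1-(1-\epsilon)^{N/2}}\epsilon\ge\frac1{\epsilon+2/N}.$$
If $Ez^\tau=1$, then $1/z$ is an eigenvalue. An eigenfunction is $x\mapsto E_xz^{\tau'}$, where $\tau'\ge0$ is the hitting time of $1$. For $g\ge0$,
$$E(-e^g)^\tau=-\epsilon e^g+(1-\epsilon)Ee^{2g\Gamma}\ \ge\ e^g\big[1-2\epsilon+(1-\epsilon)g\,E\Gamma\big].$$
The left side equals $1-2\epsilon$ at $g=0$, and is at least $1$ at $g=4\epsilon(\epsilon+2/N)$. So it equals $1$ somewhere in between, and $\gamma(P)\le4\epsilon(\epsilon+2/N)$. The largest even $N\le1/\theta-1$ is at least $1/(2\theta)$. Hence
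$$\gamma^*\le16\epsilon(\theta+\epsilon).$$

*Third chain.* On $\{1,2,3\}$, put $R=\{1,2\}$, $w=1-\alpha^{-2}$, and $Q=w\delta_2+(1-w)\delta_3$. Let
$$P(1,\cdot)=Q,\qquad P(2,\cdot)=\epsilon Q+(1-\epsilon)\delta_1,\qquad P(3,\cdot)=\delta_1 .$$
From outside $R\times R$, the pair enters $R\times R$ in one step with probability at least $w$. So (2) holds with $h=1$ on $R\times R$ and $h=1+\alpha$ elsewhere. Condition (3) holds because $A\ge1+\alpha$. The measure $\delta_1-Q$ is a left eigenvector with eigenvalue $-(1-w\epsilon)$. Hence
$$\gamma^*\le-\log(1-w\epsilon)\le4\epsilon\kappa .$$

The smallest of these three bounds is at most $16\epsilon(\theta+\min\{\sqrt\theta,m\})$. ∎

**Proof of Proposition 11.** (i) Use the first chain of the preceding proof, with the stated $q$. Since $k<N-1$, we have $P^k(0,N-1)=0$. An excursion from $0$ lasts at most $N$ steps, and reaches $N-1$ with probability $(1-\epsilon)^{2q-1}$. So $\pi(N-1)\ge(1-\epsilon)^{2q}/q^2$.

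(ii) Take states $0,\dots,k$ and an absorbing state $*$. Let $R$ consist of $*$ and the multiples of $N$, and let $Q=\delta_*$. From $R$, jump to $*$ with probability $\epsilon$. In all other cases add one, with $k$ followed by $*$.

Since $\sigma\le k+1$, the function $h(x,y)=E_{x,y}\alpha^\sigma$ is finite and satisfies (2). A copy that is in $R$ is in $R$ again exactly $N$ steps later. So (3) holds with $A=\alpha^{N-1}$, for which $\theta=1/N$. Finally, $\pi=\delta_*$, and for $\nu=\delta_0$ we have $E_{\nu\times\pi}h=h(0,*)=1$ and
$$\|\nu P^k-\pi\|=P^k(0,k)=(1-\epsilon)^{\lceil k/N\rceil}.$$
∎
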